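# The Cost of a Low-Dimensional Latent Space in Gaussian Variational Autoencoders

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how close the evidence lower bound of a Gaussian variational autoencoder can come to its ideal value, the negative entropy of the data, when the latent dimension $k$ is small compared with the data dimension $d$. For $k=o(d)$, the optimal gap is $\frac12\log(\pi d)-\gamma+o(1)$ nats, where $\gamma$ is Euler's constant. This is the worst case over densities of bounded support and finite entropy, and it is the small-noise value for every such density that is continuous almost everywhere. In this sense, one latent coordinate does as well as $o(d)$ of them. The upper bound adapts the space-filling construction of Perekrestenko, Eberhard, and Bölcskei [1]. The matching lower bound holds for all priors, all measurable decoder means, and all diagonal Gaussian encoders. As a by-product, Zador's random-coding bound on the optimal quantization constant in dimension $d$ is shown to be exact up to a factor $1+o(1/d)$.

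## I. Introduction

Variational autoencoders (VAEs) [2], [3] are among the most widely used deep generative models. In their standard form, a decoder network maps a Gaussian latent vector to the mean of a Gaussian observation, and an encoder network approximates the posterior by a Gaussian with diagonal covariance. Both networks are trained by maximizing the evidence lower bound (ELBO). The population ELBO never exceeds the negative entropy of the data. The gap between the two is the sum of the modelling error and the inference error, each measured in relative entropy.

The latent dimension $k$ is usually far below the data dimension $d$. Images with thousands of pixels, for instance, are modelled with a few dozen latent coordinates. Yet dequantized or noisy data have a density on $\mathbb R^d$, so the decoder must account for more dimensions than it receives.

Existing theory does not say what this mismatch costs. Dai and Wipf [4] showed that, for full-dimensional data and encoders with full covariance, both the data density and the posterior can be recovered in the limit if $k\ge d$. They also argued informally that fewer active coordinates make the objective diverge as the decoder noise vanishes. On the other hand, Kwon and Chae [5] proved that a scalar latent variable suffices for nearly minimax-optimal density estimation, but their estimator maximizes the exact likelihood and involves no encoder. The inference error of a fixed smooth decoder was analyzed in [6], and models with zero inference error were characterized in [7]. To the best of our knowledge, the optimal value of the ELBO for $k<d$ has remained open.

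In Wasserstein distance, the corresponding question is settled. Bailey and Telgarsky [8] filled the cube with a sawtooth curve. Perekrestenko, Eberhard, and Bölcskei [1] adjusted the speed of such a curve so that it deposits the correct mass in every cell of a histogram. They concluded that a scalar source generates every distribution of bounded support at no cost in accuracy. The ELBO is more demanding, as it is sensitive to the space between the strands of the curve, however close they are. This ties the problem to quantization theory [9], [10], [11]. Indeed, for a discrete latent variable and a deterministic encoder [12], the negative ELBO is the rate-distortion Lagrangian of a vector quantizer.

Here we find the optimal gap, including its constant term, for all $k=o(d)$. We first turn the construction of [1] into a VAE and arrange its strands according to a good vector quantizer. This loses at most $\frac12\log(\pi d)-\gamma+o(1)$ nats, so the divergence predicted in [4] does not occur when the decoder may depend on the noise level. We then prove that no VAE does better. The difficulty is that the encoder is random, its variances depend arbitrarily on the input, and the decoder has no regularity. We show that a factorized encoder nevertheless captures only the likelihood contributed by one small ball of decoder outputs, and that the best such ball is no better than the best point of a random codebook. The two bounds together also determine the second-order asymptotics of the optimal quantization constant.

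## II. Definitions and notation

Logarithms are natural, $|\cdot|$ is the Euclidean norm, and $B(c,R)$ is the open ball with center $c$ and radius $R$. We write $\varphi_d$ for the standard normal density on $\mathbb R^d$, set $\varphi=\varphi_1$, and denote the corresponding distribution function by $\Phi$. Euler's constant is $\gamma=0.5772\ldots$ The class $\mathcal P_d$ consists of the probability densities $p$ on $[0,1]^d$ with finite entropy $h(p)=-\int p\log p$. Other bounded supports reduce to the unit cube by translation and scaling.

**Definition II.1.** A *generalized VAE* of latent dimension $k$ consists of a prior density $r$ on $\mathbb R^k$, a noise level $\sigma>0$, and measurable maps $g:\mathbb R^k\to\mathbb R^d$, $\mu:\mathbb R^d\to\mathbb R^k$, and $s:\mathbb R^d\to(0,\infty)^k$. Its decoder is $\mathcal N(g(z),\sigma^2I_d)$, and its encoder $q(\cdot|x)$ is the density of $\mathcal N(\mu(x),\operatorname{diag}s(x)^2)$. It is called a *VAE* if $r=\varphi_k$ and $g,\mu,\log s$ are ReLU networks.

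Given a data density $p$, consider the joint densities
$$Q(x,z)=p(x)\,q(z|x),\qquad P(x,z)=r(z)\,\sigma^{-d}\varphi_d\big((x-g(z))/\sigma\big).$$
The population ELBO is $\mathbb E_Q\log\big(P(X,Z)/q(Z|X)\big)$.

**Definition II.2.** The *gap* of a generalized VAE for $p\in\mathcal P_d$ is
$$K=-h(p)-\mathrm{ELBO}=\mathrm{KL}(Q\|P).$$
We denote by $K_k(p,\sigma)$ its infimum over VAEs of latent dimension $k$ and noise level $\sigma$, and put $K_k(p)=\inf_\sigma K_k(p,\sigma)$. The infimum over all generalized VAEs of latent dimension $k$, for the uniform density on $[0,1]^d$, is denoted by $K^*_{d,k}$.

We will use the Donsker–Varadhan inequality
$$\mathrm{KL}(Q\|P)\ge \mathbb E_Qf-\log\mathbb E_Pe^f.\tag{1}$$

## III. Vector quantizers

Let $D_m(N)$ be the smallest mean squared distance from a uniform point of $[0,1]^m$ to an $N$-point subset of that cube. Its behavior for large $N$ is classical.

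**Theorem III.1** (Zador [9]; see also [10] and [13, Ch. 2]). *The limit $G_m=\lim_{N\to\infty}N^{2/m}D_m(N)/m$ exists and satisfies*
$$\frac{\Gamma(1+m/2)^{2/m}}{(m+2)\pi}\le G_m\le\frac{\Gamma(1+2/m)\,\Gamma(1+m/2)^{2/m}}{m\pi}.\tag{2}$$

The quantity relevant to us is the total space-filling loss [11],
$$\Delta_m=\frac m2\log(2\pi eG_m).$$

**Lemma III.2.** *For all $m\ge1$, we have $\Delta_m\le\frac12\log(\pi m)-\gamma+2/m$.*

*Proof.* By (2),
$$\Delta_m\le\frac m2\log\frac{2e}m+\log\Gamma(1+m/2)+\frac m2\log\Gamma(1+2/m).$$
Stirling's inequality bounds the sum of the first two terms by $\frac12\log(\pi m)+1/(6m)$. Since $\log\Gamma(1+t)\le-\gamma t+\pi^2t^2/12$ for $t\ge0$, the third is at most $-\gamma+\pi^2/(6m)$. ∎

## IV. Space-filling decoders nearly attain the entropy

This section contains the upper bound. The idea is easiest to see for $k=1$. As in [1], we replace $p$ by a histogram and let the decoder run along many parallel strands in each cell. The prior mass spent on a strand is proportional to the weight of its cell.

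The encoder assigns a data point to a nearby strand and reports its position along that strand, blurred by noise of size $\sigma$. This blur matches the decoder noise, so the direction along the strand costs nothing. In the other $d-1$ directions the point is quantized, and we choose the positions of the strands to minimize the resulting loss. For general $k$, the strands become $k$-dimensional sheets.

The following lemma allows us to work with discontinuous maps.

**Lemma IV.1.** *If a generalized VAE has prior $\varphi_k$, noise level $\sigma$, and bounded $g,\mu,\log s$, then its gap is at least $K_k(p,\sigma)$.*

*Proof.* With $\zeta\sim\varphi_k$ independent of $X$, and with $\mu,s$ evaluated at $X$,
$$-\mathrm{ELBO}=\frac d2\log(2\pi\sigma^2)+\mathbb E\left[\frac{|X-g(\mu+s\odot\zeta)|^2}{2\sigma^2}+\sum_{i=1}^k\Big(\frac{s_i^2}2-\log\big(\sqrt{2\pi e}\,s_i\varphi(\mu_i)\big)\Big)\right].\tag{3}$$
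By Lusin's theorem, universal approximation [14], and clipping, every bounded measurable map is an almost-everywhere limit of uniformly bounded ReLU networks. Approximate first $g$ and then $\mu,\log s$ in this way. In both steps, (3) converges by dominated convergence. The first step uses that $Z$ has a density, and the second that the new $g$ is continuous. ∎

**Theorem IV.2.** *For $1\le k<d$ and every $p\in\mathcal P_d$,*
$$\limsup_{\sigma\to0}K_k(p,\sigma)\le\Delta_{d-k}.$$

*Proof.* Put $m=d-k$ and write $x=(u,v)\in\mathbb R^k\times\mathbb R^m$. Fix $n,N\in\mathbb N$ and $\eta\in(0,1/2)$. Partition $[0,1]^d$ into cells $C=C'\times C''$ of side $1/n$, with probabilities $p(C)$, and let $p_n$ be the resulting histogram density. All $o(1)$ terms refer to $\sigma\to0$.

*Step 1: the sheets.* Define $\ell$ by $\ell^2D_m(N)=m\sigma^2$. Tile $\mathbb R^m$ with a grid of cubes of side $\ell$, and place a scaled optimal $N$-point set in each. Let $c(v)$ be the nearest codeword to $v$ within its own tile. If the grid is shifted uniformly at random, then $|v-c(v)|^2$ has mean $m\sigma^2$ for every $v$. We can therefore fix a shift for which
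$$\int|v-c(v)|^2p(x)\,dx\le m\sigma^2.\tag{4}$$
At most $N_\sigma=N(2+1/(n\ell))^m$ codewords are used in any one cell. A sheet is a pair $j=(C,c)$ consisting of a cell of positive probability and a codeword used in it. Its weight is $w_j=p(C)/N_\sigma$, so that $\sum_jw_j\le1$.

*Step 2: decoder and encoder.* Choose disjoint intervals $I_j\subset[\eta,1-\eta]$ of lengths $(1-2\eta)w_j$. Let $C_j^+$ be the cube concentric with $C'$ and of side $(1+2\eta)/n$. Let $A_j$ be the coordinatewise increasing affine map from $C_j^+$ onto $I_j\times[\eta,1-\eta]^{k-1}$, and put $\psi_j=\Phi^{-1}\circ A_j$, with $\Phi^{-1}$ acting on each coordinate. Define
$$g(z)=(\psi_j^{-1}(z),c)\quad\text{for }z\in\psi_j(C_j^+),\ j=(C,c),$$
and $g=0$ elsewhere. For $x=(u,v)\in C$ and $j=(C,c(v))$, set
$$\mu_i(x)=\psi_{j,i}(u_i),\qquad s_i(x)=\sigma\psi_{j,i}'(u_i).$$
For all other $x$, set $\mu_i=0$ and $s_i=1$. These maps satisfy the assumptions of Lemma IV.1.

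*Step 3: the ELBO.* The slopes of $A_j$ are at most $n$. Hence $\psi'_{j,i}$ and $|(\log\psi'_{j,i})'|$ are bounded in terms of $n$ and $\eta$ alone. If $\max_i|\zeta_i|\le\sigma^{-1/4}$ and $\sigma$ is small, the mean value theorem thus shows that $\mu+s\odot\zeta\in\psi_j(C_j^+)$ and
$$\psi_{j,i}^{-1}(\mu_i+s_i\zeta_i)=u_i+\sigma\zeta_i(1+o(1)),$$
uniformly in $x$ and $\zeta$. The remaining $\zeta$ have probability $o(\sigma^2)$, and $g$ stays bounded as $\sigma\to0$. By (4), the expected squared-error term in (3) is therefore at most $k/2+m/2+o(1)$.

Next, $s_i=o(1)$, and $s_i\varphi(\mu_i)$ equals $\sigma$ times the $i$th slope of $A_j$. Consequently,
$$\prod_{i=1}^ks_i\varphi(\mu_i)=\frac{p(C)}{N_\sigma}\left(\sigma n\,\frac{1-2\eta}{1+2\eta}\right)^k.$$
Insert this into (3) and use $h(p_n)=-\sum_Cp(C)\log p(C)-d\log n$. We obtain
$$-\mathrm{ELBO}\le h(p_n)+\frac m2\log\frac{2\pi eN^{2/m}D_m(N)}m+k\log\frac{1+2\eta}{1-2\eta}+o(1).$$
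Along powers of two, $p_n\to p$ almost everywhere, and $h(p_n)\to h(p)$ by Jensen's inequality and Fatou's lemma. Letting $n,N\to\infty$ and $\eta\to0$ completes the proof. ∎

The use of a histogram and the allocation of latent mass to the strands come from [1]. The cross-section of the curve is immaterial there, but here it determines the loss. Strands on a cubic grid would lose $\frac{d-k}2\log(\pi e/6)$ nats. For $d=3072$ and $k=1$ this is about $542$ nats, whereas Theorem IV.2 and Lemma III.2 give less than $4.02$.

## V. Factorized encoders are local

We turn to the lower bound. In this section and the next, we consider a sequence of generalized VAEs for the uniform density, indexed by $d$, with $1\le k<d$ and
$$K\le\log d.\tag{5}$$
Asymptotic notation now refers to $d\to\infty$. Rescaling $x$ by $1/\sigma$ does not change $K$. We therefore take the decoder variance to be $1$, and $X$ to be uniform on $\Omega=[0,L]^d$ with $L=1/\sigma$. The value of its density is $p=L^{-d}$.

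Our goal here is to show that two independent encodings of the same point are decoded to nearby outputs. The tool is the Hardy–Littlewood–Sobolev inequality, whose scale invariance handles all encoder variances at once.

**Lemma V.1.** *Let $\delta\in(0,1)$, $\theta=(1+\delta)/2$, and $\kappa(z,z')=\prod_{i=1}^k|z_i-z_i'|^{\delta-1}$. Then*
$$\big(q(z|x)q(z'|x)\big)^{1-\theta}\le\kappa(z,z'),\tag{6}$$
*and every integrable $F\ge0$ on $\mathbb R^k$ satisfies*
$$\iint F(z)^\theta F(z')^\theta\kappa(z,z')\,dz\,dz'\le(4/\delta)^k\Big(\int F\Big)^{1+\delta}.\tag{7}$$

*Proof.* For a log-concave density $f$ on $\mathbb R$ and $a<b$,
$$1\ge(b-a)\int_0^1f(a)^{1-t}f(b)^t\,dt\ge(b-a)\sqrt{f(a)f(b)}.$$
Applying this to each factor of $q(\cdot|x)$ gives (6).

The sharp Hardy–Littlewood–Sobolev inequality on the line [15] states that
$$\iint\frac{f_1(a)f_2(b)}{|a-b|^{1-\delta}}\,da\,db\le\pi^{1/2-\delta}\frac{\Gamma(\delta/2)}{\Gamma((1+\delta)/2)}\,\|f_1\|_{1/\theta}\|f_2\|_{1/\theta}.$$
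The constant is at most $4/\delta$. Applying the inequality to one pair of coordinates after another gives (7). ∎

**Theorem V.2.** *Given $X$, let $Z,Z'$ be independent with density $q(\cdot|X)$, and set*
$$R^2=16\big(3\sqrt d+k\log(81d/k)\big).\tag{8}$$
*Then $\beta:=\mathbb P(|g(Z)-g(Z')|\ge R)=O(d^{-1/2}\log d)$.*

*Proof.* Call $(x,z)$ good if $Q(x,z)\le e^{\sqrt d}P(x,z)$ and $|x-g(z)|^2\le2d$. Under $Q$, the negative part of $\log(Q/P)$ has mean at most $1$, so its positive part has mean at most $K+1$. Under $P$, the event $|X-g(Z)|^2>2d$ has probability at most $e^{-d/8}$. Hence
$$\mathbb P\big((X,Z)\text{ is not good}\big)\le(K+1)/\sqrt d+e^{\sqrt d-d/8}.\tag{9}$$
Let $\mathcal G$ be the event that both $(X,Z)$ and $(X,Z')$ are good.

Take $\delta=k/d$ in Lemma V.1. Let $\chi$ be the density of $\mathcal N(0,2I_d)$, and define the probability density
$$f(y)=\int r(z)\chi(y-g(z))\,dz.$$
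Abbreviate $g=g(z)$, $g'=g(z')$, and $\bar g=(g+g')/2$. Given $(X,Z,Z')$, draw an auxiliary point $Y$ from the density $\omega(y|z,z')$ of $\mathcal N(\bar g,\theta^{-1}I_d)$.

On $\mathcal G$ we have $|x-\bar g|^2\le2d$, and therefore
$$\omega(y|z,z')\le(2\pi)^{-d/2}e^{-|y-\bar g|^2/4}\le(2\pi)^{-d/2}e^{d/2}e^{-|y-x|^2/8}.$$
Integrating first over $x$ gives $\mathbb E[\mathbf 1_{\mathcal G}f(Y)/p]\le(2\sqrt e)^d$. By Markov's inequality,
$$\mathbb P\big(\mathcal G,\ f(Y)>e^{2d}p\big)\le e^{-d/2}.\tag{10}$$

It remains to treat the event on which $\mathcal G$ holds, $f(Y)\le e^{2d}p$, and $|g-g'|\ge R$. There, (6) gives
$$\begin{aligned}p\,q(z|x)q(z'|x)&=p^{-\delta}\big(Q(x,z)Q(x,z')\big)^\theta\big(q(z|x)q(z'|x)\big)^{1-\theta}\\&\le e^{2k+2\sqrt d}f(y)^{-\delta}\big(r(z)r(z')\varphi_d(x-g)\varphi_d(x-g')\big)^\theta\kappa(z,z').\end{aligned}$$
Completing squares yields the identity
$$\omega(y|z,z')\int\big(\varphi_d(x-g)\varphi_d(x-g')\big)^\theta dx=2^{\delta d/2}e^{-\theta|g-g'|^2/8}\big(\chi(y-g)\chi(y-g')\big)^\theta.$$
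With $F_y(z)=r(z)\chi(y-g(z))$, the probability of the remaining event is thus at most
$$e^{3k+2\sqrt d-R^2/16}\int f(y)^{-\delta}\iint F_y(z)^\theta F_y(z')^\theta\kappa(z,z')\,dz\,dz'\,dy.$$
By (7), the inner double integral is at most $(4d/k)^kf(y)^{1+\delta}$. Since $\int f=1$ and $4e^3<81$, the whole expression is at most $e^{-\sqrt d}$. Combining this with (5), (9), and (10) proves the theorem. ∎

For $k=o(d)$, the radius (8) is $o(\sqrt d)$. It is then negligible compared with the length of the decoder noise.

## VI. Bounding the local likelihood

Let $\nu$ be the law of $g(Z)$ under the prior, so that the model density is $\int\varphi_d(x-y)\nu(dy)$. Theorem V.2 suggests that the ELBO captures only the part of this integral that comes from a single ball of radius $R$. This section bounds that part.

Two effects are involved. First, the logarithm of a Gaussian density, evaluated at a sample from it, has standard deviation $\sqrt{d/2}$. At most about $1/\sqrt{\pi d}$ of the mass can therefore lie in a unit range of log-density. This accounts for the leading term of the gap. Second, the regions served by different balls cannot be made to overlap less than independent regions would. This accounts for Euler's constant.

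**Definition VI.1.** Fix $R>0$. The *level* of a center $c\in\mathbb Q^d$ at $x$, and the *maximal level* at $x$, are
$$a_c(x)=\log\left(\frac{\sqrt{\pi d}}p\int_{B(c,R)}\varphi_d(x-y)\,\nu(dy)\right),\qquad U_R(x)=\sup_{c\in\mathbb Q^d}a_c(x).$$
For $\varepsilon>0$, a center $c$ is an *$\varepsilon$-peak* at $x$ if $a_{c'}(x)\le a_c(x)+\varepsilon$ whenever $|c'-c|<2R$.

By Fatou's lemma, allowing real centers does not increase the supremum. The next lemma expresses the first effect.

**Lemma VI.2.** *Let $R\le\sqrt d/8$. For each $x$, let $c_1(x),c_2(x),\dots$ be measurably chosen $\varepsilon$-peaks at mutual distances at least $2R$. Then, for all $t\in\mathbb R$,*
$$\mathbb E\,\#\{j:a_{c_j(X)}(X)>t\}\le C_Re^{\varepsilon-t},\qquad\mathbb P(U_R(X)>t)\le C_Re^{-t}.\tag{11}$$
*Here $C_R=(1+o(1))/(1-4R/\sqrt d)$, and the $o(1)$ term depends only on $d$.*

*Proof.* Put $a^y(x)=\sup\{a_c(x):|c-y|<R\}$. For $y\in B(c_j,R)$ we have $a_{c_j}\le a^y\le a_{c_j}+\varepsilon$. These balls are disjoint, so the definition of the levels gives
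$$\#\{j:a_{c_j}(x)>t\}\le e^\varepsilon\frac{\sqrt{\pi d}}p\int\varphi_d(x-y)\,e^{-a^y(x)}\mathbf 1\{a^y(x)>t\}\,\nu(dy).$$
Multiply by $p$ and integrate over $x\in\mathbb R^d$. With $\xi\sim\varphi_d$, the first claim follows once we show that, for every $y$,
$$\mathbb E\big[e^{-a^y(y+\xi)}\mathbf 1\{a^y(y+\xi)>t\}\big]\le C_Re^{-t}/\sqrt{\pi d}.\tag{12}$$

Write $\xi=\varrho v$ with $|v|=1$, and condition on $v$. Every ball entering $a^y$ lies in $B(y,2R)$. If it has positive $\nu$-mass, the derivative of $a_c(y+\varrho v)$ in $\varrho$ thus lies in $[-\varrho-2R,-\varrho+2R]$. The supremum $a^y(y+\varrho v)$, unless it is identically $-\infty$, is locally Lipschitz and obeys the same bounds almost everywhere. For $\varrho\ge\sqrt d/2$, it therefore decreases at rate at least $1-4R/\sqrt d$ as a function of $\varrho^2/2$.

The variable $\varrho^2/2$ has the Gamma distribution of shape $d/2$, whose density is at most $1/\sqrt{\pi(d-2)}$ by Stirling's inequality. Also, $\mathbb P(\varrho<\sqrt d/2)\le e^{-d/4}$. Changing variables from $\varrho^2/2$ to the level, we bound the left side of (12) by
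$$\frac{1}{(1-4R/\sqrt d)\sqrt{\pi(d-2)}}\int_t^\infty e^{-a}\,da+e^{-d/4}e^{-t}.$$
This proves (12).

If $U_R(x)>t$, any center whose level is close enough to the supremum is an $\varepsilon$-peak of level above $t$. The second claim follows by selecting one such center and letting $\varepsilon\to0$. ∎

To capture the second effect, we will perturb $X$ by a small Gaussian vector. The following lemma ensures that the perturbed point stays in $\Omega$.

**Lemma VI.3.** *For large $d$, we have $L\ge d/(300\log d)$.*

*Proof.* Let $b=1/100$ and $V\sim\mathcal N(y,1)$, with $y\in\mathbb R$ arbitrary. For $x\in[0,b]$ and $a\in[1,2]$, the arithmetic-geometric mean inequality gives
$$\varphi(x-y)=e^{a^2/2}\sqrt{\varphi(x-a-y)\varphi(x+a-y)}\le b^{-1}\varphi(x-a-y)+16b\,\varphi(x+a-y).$$
Integration over $a$ and $x$ yields
$$\mathbb P(0\le V\le b)\le\mathbb P(V<0)+16b^2\,\mathbb P(1\le V\le3).$$
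Define $f_0$ by $e^{f_0}=\mathbf 1_{[0,\infty)}+\mathbf 1_{[0,b]}-16b^2\mathbf 1_{[1,3]}$. Then $\mathbb Ee^{f_0(V)}\le1$.

Under $P$, the coordinates of $X$ are independent given $Z$. Applying (1) to $\sum_if_0(x_i)$ therefore gives $K\ge d\,\mathbb E_Qf_0(X_1)$. If $L<b$, this expectation equals $\log2$, which contradicts (5). Otherwise it is at least $(b\log2+2\log(1-16b^2))/L\ge1/(300L)$, and (5) gives the claim. ∎

We also need the fact that rare Gaussian half-spaces cannot cover appreciably more than independent events of the same probabilities.

**Lemma VI.4.** *For every $\varepsilon\in(0,1)$ there is $b_0$ with the following property. For every $N$, all jointly Gaussian $W_1,\dots,W_N$ with standard normal marginals, and all $b_1,\dots,b_N\ge b_0$,*
$$\mathbb P(W_j\le b_j\text{ for all }j)\ge\exp\Big(-\sum_j\mathbb P(W_j>b_j)\Big)-2\varepsilon.$$

This is an asymptotic, one-sided relative of Šidák's inequality [16] and of the nonsymmetric correlation inequalities in [17], [18]. A direct proof is given in the appendix. We can now bound the maximal level by the Gumbel law.

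**Theorem VI.5.** *If $R=o(\sqrt d)$, then, for every $t\in\mathbb R$,*
$$\limsup_{d\to\infty}\mathbb P(U_R(X)>t)\le1-\exp(-e^{-t}).$$

*Proof.* Fix $t$, $\varepsilon\in(0,1)$, and $T$ so large that $(T/4-3\varepsilon)/\sqrt T\ge b_0$. Put
$$\tau=\sqrt{T/d},\qquad X'=X+\tau\xi,\qquad R'=(4T/\varepsilon+3)R,$$
with $\xi\sim\varphi_d$ independent of $X$. By Lemma VI.3, $\mathbb P(X'\notin\Omega)\le d\tau/L=o(1)$. The law of $(X,X')$ restricted to $\Omega\times\Omega$ is symmetric, so it suffices to bound $\mathbb P(U_R(X')>t)$. We will use
$$\varphi_d(X'-y)=\varphi_d(X-y)\exp\big(\tau\langle\xi,y-X\rangle-\tau^2|\xi|^2/2\big),\tag{13}$$
where $\tau^2|\xi|^2\to T$ in probability.

*Step 1: typical positions of $X$.* Let $S_X$ be the shell of points $y$ with $\big||y-X|-\sqrt d\big|\le d^{1/4}$. Gaussian concentration gives
$$\mathbb E\,\frac{\sqrt{\pi d}}p\int_{S_X^c}\varphi_d(X-y)\,\nu(dy)\le\sqrt{\pi d}\;\mathbb P\big(\big||\xi|-\sqrt d\big|>d^{1/4}\big)=o(1).$$
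With probability $1-o(1)$, every ball $B(c,R)$ with $a_c(X)>t-T$ therefore meets $S_X$. Its center then satisfies
$$|c-X|=(1+o(1))\sqrt d.\tag{14}$$
Let $\mathcal E$ be the event that all these balls meet $S_X$ and that $U_{R'}(X)\le t+T/4$. It depends only on $X$. Lemma VI.2, applied with radius $R'$, gives $\mathbb P(\mathcal E^c)\le e^{-t-T/4}+o(1)$.

*Step 2: a high level at $X'$ is not too low at $X$.* If $U_R(x)>t$, let $c(x)$ be the first center, in a fixed enumeration of $\mathbb Q^d$, whose level at $x$ exceeds $t$. For $c=c(X)$, Jensen's inequality and (13) give
$$a_c(X')\ge a_c(X)+\tau\langle\xi,\bar y-X\rangle-\tau^2|\xi|^2/2,$$
where $\bar y\in B(c,R)$ is a function of $X$. Under (14), the middle term is conditionally centered Gaussian with variance $T+o(1)$. By Chebyshev's inequality, the event that $U_R(X)>t$ and $a_{c(X)}(X')\le t-T$ has probability at most $4/T+o(1)$. By symmetry,
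$$\mathbb P\big(U_R(X')>t,\ a_{c(X')}(X)\le t-T\big)\le4/T+o(1).\tag{15}$$

*Step 3: reduction to finitely many peaks.* Among the $\varepsilon$-peaks at $X$ of level above $t-T$, select greedily a maximal family $(c_j)$ with mutual distances at least $2R$. Write $a_j=a_{c_j}(X)$. By (11), the expected size of this family is bounded in $d$.

Suppose that $\mathcal E$ holds and $a_c(X)>t-T$. If $c$ is not an $\varepsilon$-peak, we can move by less than $2R$ and raise the level by more than $\varepsilon$. All levels are at most $t+T/4$, so fewer than $2T/\varepsilon$ such moves lead to an $\varepsilon$-peak. By maximality, this peak is at distance less than $2R$ from some $c_j$. For this $j$,
$$B(c,R)\subset B(c_j,R'),\qquad a_c(X)\le a_j+\varepsilon.\tag{16}$$

*Step 4: the effect of the perturbation.* Define
$$W_j=\frac{\langle\xi,c_j-X\rangle}{|c_j-X|},\qquad E_j=\frac{\sqrt{\pi d}}p\int_{B(c_j,R')}\varphi_d(X-y)\,\big|e^{\tau\langle\xi,y-c_j\rangle}-1\big|\,\nu(dy).$$
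Given $X\in\mathcal E$, the $W_j$ are jointly Gaussian with standard normal marginals. Moreover, $\mathbb E[E_j|X]=o(1)$ uniformly on $\mathcal E$, since $\tau R'\to0$ and $U_{R'}(X)\le t+T/4$.

We now use (14), Markov's inequality, and the bound on the expected number of peaks. On $\mathcal E$, outside an event of probability $o(1)$, all $j$ satisfy
$$E_j\le\varepsilon e^{t-T}\le\varepsilon e^{a_j},\qquad\tau\langle\xi,c_j-X\rangle-\tau^2|\xi|^2/2\le\sqrt T\,W_j-T/2+\varepsilon.$$
For every $c$ and $j$ as in (16), identity (13) then yields
$$e^{a_c(X')}\le e^{\sqrt TW_j-T/2+\varepsilon}\big(e^{a_c(X)}+E_j\big)\le e^{a_j+\sqrt TW_j-T/2+3\varepsilon}.$$
Apply this to $c=c(X')$, which is permitted outside the event in (15). Apart from the exceptional events listed so far, $U_R(X')>t$ implies that, for some $j$,
$$W_j>b_j:=\frac{t-3\varepsilon+T/2-a_j}{\sqrt T}.$$

*Step 5: comparison with independent events.* On $\mathcal E$, all $b_j$ are at least $b_0$. Put $\lambda(X)=\sum_j(1-\Phi(b_j))$, and let $W$ be an independent standard normal variable. Applying (11) conditionally on $W$ gives
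$$\mathbb E\lambda(X)=\mathbb E\,\#\{j:a_j>t-3\varepsilon+T/2-\sqrt TW\}\le C_Re^{4\varepsilon-t}\,\mathbb Ee^{\sqrt TW-T/2}=C_Re^{4\varepsilon-t}.$$
By Lemma VI.4 and the concavity of $1-e^{-\lambda}$,
$$\mathbb P(\mathcal E,\ W_j>b_j\text{ for some }j)\le1-\exp(-C_Re^{4\varepsilon-t})+2\varepsilon.$$
Since $C_R\to1$, we conclude that
$$\limsup_{d\to\infty}\mathbb P(U_R(X)>t)\le1-\exp(-e^{4\varepsilon-t})+2\varepsilon+4/T+e^{-t-T/4}.$$
Let $T\to\infty$ and then $\varepsilon\to0$. ∎

The idea of deriving Poisson behavior from invariance under Gaussian increments goes back to Ruzmaikina and Aizenman [19], who consider independent increments. Here the correlations are dictated by the decoder and can be arbitrary. Lemma VI.4 supplies the one-sided comparison that survives in this setting.

## VII. The optimal gap for distributions of bounded support

We now translate the bound on the local likelihood into a bound on the gap.

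**Theorem VII.1.** *If $1\le k=o(d)$, then*
$$K^*_{d,k}\ge\tfrac12\log(\pi d)-\gamma-o(1).$$
*Moreover, there is an absolute constant $c_0>0$ such that $K^*_{d,k}\ge\frac12\log(\pi d)-2$ for all large $d$ and all $1\le k\le c_0d$.*

*Proof.* It suffices to consider generalized VAEs satisfying (5). Take $R$ and $\beta$ from Theorem V.2, and write $U=U_R(X)$.

Under both $Q$ and $P$, append a variable $Z'\sim q(\cdot|X)$, conditionally independent of $Z$. This leaves their relative entropy unchanged. Consider the event
$$\mathcal A=\{X\in\Omega,\ |g(Z)-g(Z')|<R\}.$$
Under $Q$, the subdensity of $X$ on $\mathcal A$ is $p\,\alpha(x)$, where $0\le\alpha\le1$ and $\mathbb E\alpha(X)=1-\beta$. Under $P$, it is
$$\int q(z'|x)\int_{B(g(z'),R)}\varphi_d(x-y)\,\nu(dy)\,dz'\le\frac{p\,e^{U_R(x)}}{\sqrt{\pi d}}.$$
Apply the data processing inequality to the statistic that reports $X$ on $\mathcal A$ and a dummy symbol otherwise. Using $\alpha\log\alpha\ge\alpha-1$ and $\beta\log d\to0$, we get
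$$K\ge\mathbb E\big[\alpha\log\big(\alpha\sqrt{\pi d}\,e^{-U}\big)\big]+\beta\log\beta\ge\tfrac12\log(\pi d)-\mathbb E[\alpha U]-o(1).\tag{17}$$

For every fixed $t_0\in\mathbb R$,
$$\mathbb E[\alpha U]\le(1-\beta)t_0+\int_{t_0}^\infty\mathbb P(U>t)\,dt.\tag{18}$$
Suppose that $k=o(d)$, so that $R=o(\sqrt d)$. By Theorem VI.5 and the reverse Fatou lemma, with (11) as the dominating bound, the upper limit of (18) is at most
$$t_0+\int_{t_0}^\infty\big(1-\exp(-e^{-t})\big)\,dt.$$
As $t_0\to-\infty$, this tends to the mean of the standard Gumbel law, which is $\gamma$. Together with (17), this proves the first claim.

For the second claim, choose $c_0$ so small that $k\le c_0d$ implies $R\le\sqrt d/8$ for large $d$. Then $C_R\le2+o(1)$. Taking $t_0=\log2$ in (18) and using (11) gives $\mathbb E[\alpha U]\le1+\log2+o(1)$, and $1+\log2<2$. ∎

At small noise levels, the uniform density is no harder than other densities.

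**Lemma VII.2.** *If $p\in\mathcal P_d$ is continuous almost everywhere, then $\liminf_{\sigma\to0}K_k(p,\sigma)\ge K^*_{d,k}$.*

*Proof.* We work in the original coordinates, with $d$ fixed. Take a sequence of VAEs with $\sigma\to0$ and bounded gap $K$. Applying (1) to $|x-g(z)|^2/(4\sigma^2)$ gives
$$\mathbb E_Q|X-g(Z)|^2\le\sigma^2(4K+2d\log2)\to0.\tag{19}$$

Partition the cube into $n^d$ equal cells. Write $p=w_0p_0+\sum_{j\ge1}w_ju_j$, where $u_j$ is the uniform density on cell $j$, $w_j$ is $n^{-d}$ times the infimum of $p$ on that cell, and $p_0$ is a remainder density. By almost-everywhere continuity and Fatou's lemma, $w_0\to0$ as $n\to\infty$.

Let $J$ be the mixture label of $X$, conditionally independent of $Z$ given $X$. The chain rule gives
$$K\ge\mathbb E\,\mathrm{KL}\big(Q_{X|Z}\|P_{X|Z}\big)=\mathbb E\,\mathrm{KL}\big(Q_{X|Z,J}\|P_{X|Z}\big)-I(X;J|Z).$$
Conditionally on $J=j\ge1$, the first term on the right is the gap of a generalized VAE for $u_j$, whose prior is the law of $Z$ given $J=j$. By rescaling, this gap is at least $K^*_{d,k}$. Hence
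$$K\ge(1-w_0)K^*_{d,k}-H(J|Z).$$

The label $J$ is determined by $\mathbf 1\{J=0\}$ and the cell of $X$. By (19), that cell contains $g(Z)$ with probability tending to one. Fano's inequality thus bounds $H(J|Z)$ by the binary entropy of $w_0$ plus a term vanishing with $\sigma$. Let $\sigma\to0$ and then $n\to\infty$. ∎

Combining the upper and lower bounds yields the main result.

**Theorem VII.3.** *Let $1\le k=o(d)$. Then*
$$\sup_{p\in\mathcal P_d}K_k(p)=\tfrac12\log(\pi d)-\gamma+o(1),\tag{20}$$
*and the uniform density attains the supremum up to $o(1)$. For every $p\in\mathcal P_d$ that is continuous almost everywhere, both $\liminf_{\sigma\to0}K_k(p,\sigma)$ and $\limsup_{\sigma\to0}K_k(p,\sigma)$ equal the right side of (20), with an error term that is uniform in $p$. For $1\le k\le c_0d$, the same statements hold with $O(1)$ in place of $o(1)$.*

*Proof.* By Definition II.2, Theorem IV.2, and Lemma VII.2, all these quantities lie between $K^*_{d,k}$ and $\Delta_{d-k}$. Apply Theorem VII.1 and Lemma III.2. ∎

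Increasing dimensionality, which is free in Wasserstein distance [1], thus has a logarithmic cost in the ELBO. The cost is unbounded in $d$, but it vanishes per dimension. A scalar latent variable with a standard normal prior already attains (20). Neither $o(d)$ further coordinates nor a learned prior improves on it by more than $o(1)$ nats.

For $c_0d<k<d$, we have proved only the upper bound $\Delta_{d-k}$. The lower bound also does not cover full encoder covariances or decoder variances that depend on $z$. Finally, the theorem concerns the optimal value of the objective. The construction in Section IV uses a number of sheets exponential in $d$, and we make no claim that training finds it.

## VIII. Asymptotics of the quantization constant

The bounds (2) determine $G_m$ up to a factor $1+O(1/m)$. The lower bound, which treats the quantization cells as balls, gives $\Delta_m\ge\frac12\log(\pi m)-1+o(1)$. The upper bound, which comes from random codebooks, has $\gamma$ in place of $1$. A stronger lower bound was conjectured by Conway and Sloane [20], but we are not aware of an earlier proof identifying the constant. Since every quantizer gives rise to a VAE, our results identify it.

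**Corollary VIII.1.** *As $m\to\infty$,*
$$G_m=\frac1{2\pi e}\left(1+\frac{\log(\pi m)-2\gamma+o(1)}m\right).$$
*In particular, the upper bound in (2) is exact up to a factor $1+o(1/m)$.*

*Proof.* Theorem IV.2 gives $\Delta_m\ge K^*_{m+1,1}$. Theorem VII.1 and Lemma III.2 therefore yield $\Delta_m=\frac12\log(\pi m)-\gamma+o(1)$. Now expand $2\pi eG_m=\exp(2\Delta_m/m)$. ∎

## Appendix: Proof of Lemma VI.4

By continuity, we may assume that the covariance matrix is nonsingular. Write $W_j=\langle v_j,\xi\rangle$, with linearly independent unit vectors $v_j\in\mathbb R^N$ and $\xi\sim\varphi_N$. Define
$$C=\{x:\langle v_j,x\rangle\le b_j\text{ for all }j\},\qquad F=\mathbb P(\xi\in C),$$
$$S_j(y)=\mathbb P(\xi\in C\mid W_j=y),\qquad\Psi(a)=\mathbb P(\xi+a\in C).$$
Marginals of log-concave functions are log-concave [21], so $S_j$ and $\Psi$ are log-concave. Put
$$w_j=\frac{\partial\log F}{\partial b_j}=\frac{\varphi(b_j)S_j(b_j)}F.$$
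Since $\Psi(a)$ is the value of $F$ at the thresholds $b_j-\langle v_j,a\rangle$, the gradient of $\log\Psi$ at $0$ is $u=-\sum_jw_jv_j$. Consequently,
$$\Psi(a)\le Fe^{\langle a,u\rangle},\qquad\sum_jw_j\langle v_j,u\rangle=-|u|^2\le0.\tag{21}$$

Suppose first that $F\ge\varepsilon$. Choose $M$ with $\mathbb P(|W_1|>M)\le\varepsilon/2$, and take $b_0>3M$. As $F=\int\varphi S_j$, there is $y_0\in[-M,M]$ with $S_j(y_0)\ge\varepsilon/2$. Log-concavity and $S_j\le1$ then give
$$S_j(y)\ge(\varepsilon/2)^{2M/(b_0-M)}S_j(b_j)\qquad\text{for }y\in[b_j-2M,b_j].$$
If $b_0$ is large enough in terms of $\varepsilon$, it follows that
$$\Psi\big((b_j-M)v_j\big)=\int\varphi(y-b_j+M)S_j(y)\,dy\ge(1-\varepsilon/2)(\varepsilon/2)^{2M/(b_0-M)}S_j(b_j)\ge\frac{S_j(b_j)}{1+\varepsilon}.$$

Set $\bar w_j=(1+\varepsilon)\varphi(b_j)$. The last display and (21) give $w_j\le\bar w_je^{(b_j-M)\langle v_j,u\rangle}$, and hence
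$$w_j-\bar w_j\le w_j\log(w_j/\bar w_j)\le(b_j-M)\,w_j\langle v_j,u\rangle.$$
Divide by $b_j-M$, sum over $j$, and use (21) again. This shows that
$$\sum_j\frac{w_j}{b_j-M}\le(1+\varepsilon)\sum_j\frac{\varphi(b_j)}{b_j-M}\qquad\text{whenever }F\ge\varepsilon.\tag{22}$$

Now start from arbitrary thresholds $b_j\ge b_0$, and put $\lambda=\sum_j(1-\Phi(b_j))$. Raise the thresholds along
$$b_j(t)=M+\sqrt{(b_j-M)^2+2t},\qquad t\ge0,$$
so that $b_j'(t)=1/(b_j(t)-M)$. The corresponding probability $F(t)$ increases continuously to $1$. From the first time at which $F(t)\ge\varepsilon$, inequality (22) reads
$$\frac d{dt}\log F(t)\le(1+\varepsilon)\frac d{dt}\sum_j\Phi(b_j(t)).$$
Integrating from that time to infinity gives
$$\max\{F(0),\varepsilon\}\ge e^{-(1+\varepsilon)\lambda}\ge e^{-\lambda}-\varepsilon.$$
Therefore $F(0)\ge e^{-\lambda}-2\varepsilon$. ∎
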